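# Tight Approximation Thresholds for Distinct Vectors under Bounded Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distinct Vectors problem asks for a smallest set of dimensions that keeps all given points distinct. For binary points with pairwise Hamming distances between $h$ and $H$, Froese, van Bevern, Niedermeier, and Sorge showed that it is polynomial-time solvable if $H\le 2\lceil h/2\rceil+1$ and NP-hard otherwise. We strengthen this dichotomy by determining the best achievable approximation factor in every NP-hard case with $H\ge 6$. It is $2\lfloor H/2\rfloor-4$ if $h\le 2\lfloor H/2\rfloor-4$, and $\lfloor H/2\rfloor-1$ otherwise. Our algorithms are deterministic and unconditional. The matching lower bounds assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. For arbitrary alphabets and maximum distance $H\ge3$, the best factor is $2\lceil H/2\rceil-2$.

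## 1 Introduction

A basic task in combinatorial feature selection is to keep as few dimensions of a data set as possible without making two data points equal. Charikar et al. [3] showed that, in general, this task is NP-hard to approximate within some logarithmic factor.

> **Distinct Vectors**
> **Input:** A set $S\subseteq\Sigma^d$ of $n$ distinct points.
> **Task:** Find a smallest set $K\subseteq\{1,\dots,d\}$ such that any two points of $S$ differ in a dimension from $K$.

We call any set $K$ that distinguishes all points a *solution*, and write $\mathrm{opt}$ for the minimum size of a solution.

Froese et al. [6] studied data whose pairwise Hamming distances are at most a constant $H$. Their main theorem says that the binary problem is polynomial-time solvable for $H\le3$ and NP-hard for $H\ge4$. Their journal version [7] adds the minimum distance $h$: the tractable cases are those with $H\le2\lceil h/2\rceil+1$, and all others are NP-hard. It also gives a factor-$H$ approximation, which to our knowledge is the best previous guarantee in terms of $H$. De Bontridder et al. [4] studied approximation under a different restriction, a bounded number of 1's per dimension.

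These dichotomies treat all NP-hard cases alike. In this work, we determine how hard each of them is.

**Approximation preliminaries.** A *factor-$\rho$ approximation* is a polynomial-time algorithm that returns a solution of size at most $\rho\cdot\mathrm{opt}$. Throughout, $h$ and $H$ are constants, and the degree of the polynomial may depend on them. To *guess* an object means to try all of polynomially many possibilities and keep the best solution found.

For an $r$-uniform hypergraph $G$, let $\tau(G)$ be the minimum size of a *vertex cover*, that is, of a vertex set meeting all edges. We use the following results, in which $r$ and $\varepsilon>0$ are fixed.

- Under the Unique Games Conjecture (UGC), it is NP-hard to estimate $\tau(G)$ within a factor of $r-\varepsilon$ for $r\ge2$ (Khot and Regev [10]).
- It is NP-hard to estimate $\tau(G)$ within a factor of $r-1-\varepsilon$ for $r\ge3$ (Dinur et al. [5]).
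- For graphs of maximum degree three, it is NP-hard to estimate $\tau(G)$ within some constant factor greater than one (Alimonti and Kann [1]).

**Our contributions.** With $w:=\lfloor H/2\rfloor$, the optimal approximation factors are as follows.

| Alphabet | Distances | Factor | Reference |
|---|---|---|---|
| binary | $h\ge 2w-1$ | $1$ | [7] |
| binary | $h\in\{2w-3,2w-2\}$, $H\ge6$ | $w-1$ | Theorem 1 |
| binary | $h\le2w-4$, $H\ge6$ | $2w-4$ | Theorem 1 |
| arbitrary | $h=1$, $H\ge3$ | $2\lceil H/2\rceil-2$ | Theorem 8 |

Optimality relies on the UGC. Without it, our lower bounds decrease by one. The remaining NP-hard binary cases have $H\in\{4,5\}$. For these we obtain factor two and exclude approximation schemes, but we do not determine the optimal factor.

## 2 Distinct Vectors

The factor-$H$ approximation [7] views Distinct Vectors as a hitting set problem with one set of at most $H$ dimensions per pair of points. Our improvements come from the way in which the largest of these sets overlap. Section 2.1 treats binary data and Section 2.2 treats arbitrary alphabets.

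### 2.1 Binary Data: An Approximability Trichotomy

In this subsection, we identify a binary point with the set of dimensions in which it equals 1. The distance of $x$ and $y$ is then $|x\triangle y|$.

**Theorem 1.** *Let $H\ge6$, $w=\lfloor H/2\rfloor$, and $1\le h\le2w-2$. Define*
$$\rho:=\begin{cases}2w-4&\text{if }h\le2w-4,\\ w-1&\text{otherwise.}\end{cases}$$
*On binary points with all pairwise distances in $[h,H]$, Distinct Vectors*

*i) has a deterministic factor-$\rho$ approximation, and*

*ii) has no factor-$(\rho-\varepsilon)$ approximation for any $\varepsilon>0$, assuming the UGC and* NP $\not\subseteq$ BPP.

For (i), we round a linear program at random and then repair the remaining collisions. This combines threshold rounding [9] with rounding and alteration [13]. The new ingredients are the linear program and a choice of probabilities whose savings pay for all repairs.

We need three lemmas. The first is the familiar argument behind Bondy's theorem [2], which is also used in [7, Lemma 3]. It holds over every alphabet.

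**Lemma 2.** *If $K$ distinguishes the points that remain after removing $t$ points from $S$, then $K$ can be extended to a solution in polynomial time by adding at most $t$ dimensions.*

*Proof.* Put the points back one at a time. Each agrees on the current dimensions with at most one point already present. If it does, add a dimension in which the two differ. □

By complementing dimensions, we may assume $\emptyset\in S$, so all points have size at most $H$. For a set $C$ of dimensions, the *petal* of $x$ is $P_x:=x\setminus C$. Points with equal intersection with $C$ form a *class*. A class is *main* if it contains a point with a petal of size $w$.

**Lemma 3.** *One can compute in polynomial time a set $C_0$, of size bounded in terms of $H$, such that for every $C\supseteq C_0$ all petals have size at most $w$ and at most two classes are main.*

*Proof.* Start with $C=\emptyset$. In the first phase, while the maximum petal size $\ell$ exceeds $w$, add one petal of size $\ell$ to $C$. This petal meets every other petal of size $\ell$, since $2\ell>H$. Hence $\ell$ decreases in each round, and the phase ends with $|C|\le H^2$.

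In the second phase, choose in each class a maximal family of pairwise disjoint petals of size $w$. Call the class *rich* if this family has more than $w$ members. Obtain $C_0$ by adding to $C$ the chosen petals of all classes that are not rich. This adds at most $2^{H^2}w^2$ dimensions.

Any two rich classes contain disjoint petals of size $w$, because one petal meets at most $w$ pairwise disjoint sets. The two classes therefore differ in at most $H-2w\le1$ dimensions of $C$. No three sets have pairwise distance one, so at most two classes are rich.

Finally, consider a point whose petal with respect to a superset of $C_0$ has size $w$. It contains none of the dimensions added after the first phase. By maximality of the chosen families, it comes from a rich class. Thus, such points lie in at most two classes. □

Next, we define the rounding probabilities. Given values $z_v\in[0,1]$, write $z(P):=\sum_{v\in P}z_v$. Call a dimension $v$ *heavy* if $z_v\ge1/\rho$, and *light* otherwise. Put
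$$q_v:=\sqrt{\max\{0,1-\rho z_v\}},\qquad p_v:=1-q_v,\qquad
\sigma_v:=\begin{cases}\rho-1/z_v&\text{if $v$ is heavy,}\\ \rho q_v/(1+q_v)&\text{if $v$ is light.}\end{cases}$$
Then $\sigma_v\ge0$. Since $\rho z_v=1-q_v^2$ for light $v$, we have in both cases
$$p_v+\sigma_vz_v=\rho z_v.\tag{1}$$
Let $R$ contain each dimension $v$ independently with probability $p_v$. By (1), the amount $\sigma_vz_v$ remains available for repairs. The following inequality will show that this is enough.

**Lemma 4.** *Let $\rho\ge2$ be an integer, let $P$ be a set of at most $\rho+1$ dimensions, and let $s_v\ge0$ for $v\in P$. Suppose that*
$$z(P)\ge1,\qquad s_v\ge1-z(P\setminus\{v\})\ \text{ for all }v\in P,\qquad\sum_{v\in P}s_v\ge2-z(P).$$
*Put $Q:=\prod_{u\in P}q_u$ and $Q_v:=\prod_{u\in P\setminus\{v\}}q_u$. Then $Q_v\le s_v$ for all $v\in P$, and*
$$2Q+\sum_{v\in P}p_vQ_v(z_v-s_v)\le\sum_{v\in P}\sigma_vs_v.\tag{2}$$

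*Proof.* All indices range over $P$. Put $g_v:=\max\{0,2z_v-1\}$.

Suppose that $Q_v>0$, so that all dimensions in $P\setminus\{v\}$ are light. Apply the inequality of arithmetic and geometric means to the numbers $1-\rho z_u$ with $u\ne v$, padded with ones to $\rho$ numbers. This gives
$$Q_v\le\prod_{u\ne v}(1-\rho z_u)^{1/\rho}\le1-z(P\setminus\{v\})\le s_v.$$
The first claim follows, as it is trivial for $Q_v=0$.

For $Q_v>0$ we have also seen that $z(P\setminus\{v\})\le1$. The third hypothesis then gives $\sum_us_u\ge1-z_v$, and hence
$$z_v-s_v\le g_v+\sum_{u\ne v}s_u.$$
Multiply this by $p_vQ_v$ and sum over $v$. Let $\pi_u$ be the probability that $R$ contains exactly one element of $P\setminus\{u\}$. Since $\sum_{v\ne u}p_vQ_v=q_u\pi_u$ and $p_vQ_v\le s_v$, we obtain
$$\sum_vp_vQ_v(z_v-s_v)\le\sum_us_u(g_u+q_u\pi_u).\tag{3}$$

Moreover, $\sigma_u\ge g_u+2q_u/(1+q_u)$. For light $u$, this holds because $g_u=0$ and $\rho\ge2$. For heavy $u$, it holds because $q_u=0$ and $\sigma_u\ge\rho z_u-1\ge g_u$. Together with (3), this yields
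$$\sum_v\sigma_vs_v-\sum_vp_vQ_v(z_v-s_v)\ \ge\ \sum_us_uq_u\Big(\frac2{1+q_u}-\pi_u\Big)\ \ge\ Q\sum_u\Big(\frac2{1+q_u}-\pi_u\Big).$$
The last step uses that each bracket is nonnegative and that $s_uq_u\ge Q_uq_u=Q$.

If $Q=0$, then (2) follows. Otherwise, we show that the last sum is at least two. All of $P$ is now light, so $z(P)\ge1$ implies $\ell:=|P|>\rho$, and thus $\ell\ge3$. Consequently,
$$\sum_u\pi_u=(\ell-1)\Pr[|R\cap P|=1]+2\Pr[|R\cap P|=2]\le(\ell-1)(1-Q).$$
On $[0,1]$, the function $f(t):=(1-t)/(1+t)$ satisfies $f(t)\ge1-2t$ and
$$f(ab)=\frac{f(a)+f(b)}{1+f(a)f(b)}\le f(a)+f(b).$$
Therefore $\sum_u2/(1+q_u)=\ell+\sum_uf(q_u)\ge\ell+1-2Q$. The sum in question is thus at least
$$\ell+1-2Q-(\ell-1)(1-Q)=2+(\ell-3)Q\ge2.\qquad\square$$

We can now describe the algorithm.

*Proof (Theorem 1(i)).* We use two properties of $\rho$. First, $\rho\ge w-1\ge2$. Second, two points at distance at most $2w-4$ are at distance at most $\rho$; this is vacuous if $h>2w-4$.

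*Guessing.* Let $K^*$ be an optimal solution and let $C_0$ be given by Lemma 3. If $\mathrm{opt}\le|C_0|$, then exhaustive search finds an optimal solution. Otherwise, guess a set $K_0\subseteq K^*$ of size $|C_0|$, and take petals and classes with respect to $C:=C_0\cup K_0$. Then
$$|C|\le2|C_0|\qquad\text{and}\qquad|K^*\setminus C|\le\mathrm{opt}-|C_0|.\tag{4}$$
Each class contains at most one point whose petal is disjoint from $K^*$. For each of the constantly many classes, guess this point or its absence. Call these points *silent* and all others *active*.

*The linear program.* There is a variable $z_v\in[0,1]$ for each $v\notin C$, which we fix to zero if $v$ lies in the petal of a silent point. There is also a variable $s_{x,v}\ge0$ for each active point $x$ of a main class and each $v\in P_x$. We minimize $\sum_vz_v$ subject to
$$\begin{aligned}
z(P_x)&\ge1&&\text{for active }x,&&(5)\\
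z(x\triangle y)&\ge1&&\text{for $x\ne y$ in one class with }|x\triangle y|\le2w-4,&&(6)\\
s_{x,v}&\ge1-z(P_x\setminus\{v\})&&\text{for each variable }s_{x,v},&&(7)\\
\textstyle\sum_{v\in P_x}s_{x,v}&\ge2-z(P_x)&&\text{for active $x$ in a main class},&&(8)\\
\textstyle\sum_{x\in F}s_{x,v}&\le z_v&&\text{for each main class $F$ and }v\notin C.&&(9)
\end{aligned}$$
The sum in (9) ranges over the active points of $F$ whose petals contain $v$.

For a correct guess, let $z$ be the indicator vector of $K^*\setminus C$, and let $s_{x,v}$ indicate whether $P_x\cap K^*=\{v\}$. Constraints (5), (7), and (8) hold because $K^*$ meets every active petal. Constraints (6) and (9) hold because $K^*$ distinguishes the points of each class. So the optimum of the program is at most $|K^*\setminus C|$. We compute an optimal solution $(z,s)$, skipping guesses for which the program is infeasible.

*Rounding and repair.* Draw $R$ with the probabilities $p_v$. It contains all heavy dimensions and avoids the petals of silent points. In particular, it meets every set $P$ with $|P|\le\rho$ and $z(P)\ge1$.

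Suppose that $C\cup R$ does not distinguish $x$ and $y$. Then these points lie in one class, and (6) gives $|P_x\triangle P_y|>2w-4$. Hence
$$|P_x\cap P_y|\le1.\tag{10}$$
Their class must be main. Otherwise, both petals would have size at most $w-1$. They would then be disjoint, so both would avoid $R$. But one of the two points is active, and its petal meets $R$ by (5).

Let $X$ count the active points of main classes whose petals avoid $R$. Let $Y$ count the unordered pairs $\{x,y\}$ in a common main class for which $P_x\cap R=P_y\cap R$ is a singleton. Remove the points counted by $X$ and one point from each pair counted by $Y$. By the preceding paragraph, $C\cup R$ distinguishes the remaining points. Lemma 2 therefore gives a solution of size at most $|C|+\Phi$, where
$$\Phi:=|R|+X+Y.$$

*Expected size.* By (5), (7), and (8), Lemma 4 applies to the petal of each active point $x$ of a main class. Denote its products by $Q_x$ and $Q_{x,v}$. Summing over these points, we have $\mathbb E[X]=\sum_xQ_x$.

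Let $x\ne y$ be active points of one main class, and let $v\in P_x\cap P_y$. By (10), the event $P_x\cap R=P_y\cap R=\{v\}$ can occur only if $P_x\cap P_y=\{v\}$. In that case, its probability is
$$p_vQ_{x,v}Q_{y,v}\le p_vQ_{x,v}s_{y,v}.$$
Summing over ordered pairs and using (9) gives
$$\mathbb E[Y]\le\frac12\sum_x\sum_{v\in P_x}p_vQ_{x,v}(z_v-s_{x,v}).$$
Now apply (2), and then (9) to each of the at most two main classes:
$$\mathbb E[X+Y]\le\frac12\sum_x\sum_{v\in P_x}\sigma_vs_{x,v}\le\sum_v\sigma_vz_v.$$
By (1), we conclude that $\mathbb E[\Phi]\le\rho\sum_vz_v\le\rho|K^*\setminus C|$.

*Derandomization.* We have $0\le\Phi\le d+n^2$. Replace each $p_v\notin\{0,1\}$ by a rational probability within $1/(2d(d+n^2))$ of it. This changes $\mathbb E[\Phi]$ by at most $1/2$. The variable $\Phi$ is a sum of polynomially many indicators, each depending on at most $2w$ dimensions. So the method of conditional expectations finds, in polynomial time, an outcome with $\Phi\le\rho|K^*\setminus C|+1/2$. By integrality, $\Phi\le\rho|K^*\setminus C|$. By (4), the resulting solution has size at most
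$$2|C_0|+\rho(\mathrm{opt}-|C_0|)\le\rho\cdot\mathrm{opt}.\qquad\square$$

For (ii), we reduce from vertex cover in $\rho$-uniform hypergraphs. To respect the minimum distance, we need *linear* hypergraphs, in which two edges share at most one vertex. Guruswami and Sandeep [8] showed by random sparsification that vertex cover remains hard on these. For completeness, we prove the form that we need.

**Lemma 5.** *Fix $r\ge2$. From an $r$-uniform hypergraph $G$, one can compute in randomized polynomial time a positive integer $B$ and a linear $r$-uniform hypergraph $G'$ such that, with probability at least $3/4$,*
$$B(\tau(G)-2)\le\tau(G')\le B\tau(G).$$

*Proof.* Let $G$ have $\nu$ vertices and $m\ge1$ edges. Put $c:=(r+1)\nu^r$ and $B:=2(rmc)^2$. Replace each vertex by a *cloud* of $B$ vertices. For each edge, draw $cB$ independent samples, each consisting of one uniformly random vertex from each of the edge's $r$ clouds. Delete one sample from every pair of samples sharing at least two vertices. The remaining samples are the edges of $G'$. The clouds of a vertex cover of $G$ cover $G'$, which proves the upper bound.

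The expected number of pairs sharing at least two vertices is at most $\binom{mcB}2\binom r2B^{-2}\le B/8$. So, with probability at least $7/8$, at most $B$ samples are deleted.

Next, fix an edge of $G$ and a subset of size at least $B/\nu$ in each of its clouds. The probability that no sample lies within these subsets is at most $(1-\nu^{-r})^{cB}\le \exp(-(r+1)B)$. There are at most $m2^{rB}$ such choices. So, with probability at least $7/8$, every choice contains a sample.

Suppose that both events occur. Then some set $W$ of at most $\tau(G')+B$ vertices meets all samples. The vertices of $G$ whose clouds have fewer than $B/\nu$ elements outside $W$ form a vertex cover of $G$. Thus $|W|\ge\tau(G)B(1-1/\nu)\ge B(\tau(G)-1)$. □

As in earlier reductions [4, 12], we attach identifiers to the points. Here, each identifier must consist of only one or two 1's.

*Proof (Theorem 1(ii)).* Apply Lemma 5 to a $\rho$-uniform hypergraph $G$. Write $G'=(V,E)$, $\tau':=\tau(G')$, $m:=|E|$, and $N:=m^2$. We use the dimensions $V\times\{1,\dots,N\}$, a dimension $\alpha_e$ for each $e\in E$, and a dimension $\beta_i$ for each $i\in\{1,\dots,N\}$. We construct an instance satisfying
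$$N(\tau'-1)\le\mathrm{opt}\le N(\tau'+2).\tag{11}$$

*Case 1: $h>2w-4$.* Edges have size $w-1$. For all $e$ and $i$, create the point
$$\{\alpha_e\}\cup(e\times\{i\}).$$
These points have size $w$ and, by linearity, pairwise share at most one dimension. Their distances thus lie in $\{2w-2,2w\}\subseteq[h,H]$.

Select all $\alpha_e$ and a minimum vertex cover in each copy $V\times\{i\}$. Every point then contains two selected dimensions, so this is a solution. Its size is $N\tau'+m$. Conversely, for each $e$, a solution misses $e\times\{i\}$ for at most one $i$. It therefore contains a vertex cover in at least $N-m$ copies. Since $\tau'\le m$, its size is at least $(N-m)\tau'\ge N(\tau'-1)$.

*Case 2: $h\le2w-4$.* Split each edge $e$ into halves $e_1,e_2$ of size $w-2$. For all $e$ and $i$, create the two points
$$\{\alpha_e,\beta_i\}\cup(e_1\times\{i\})\qquad\text{and}\qquad\{\alpha_e,\beta_i\}\cup(e_2\times\{i\}).$$
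All points have size $w$ and, by linearity, pairwise share at most two dimensions. Their distances thus lie in $\{2w-4,2w-2,2w\}\subseteq[h,H]$.

The two points for $(e,i)$ differ exactly in $e\times\{i\}$, so $\mathrm{opt}\ge N\tau'$. Selecting all $\alpha_e$, all $\beta_i$, and a minimum vertex cover in each copy gives a solution of size $N\tau'+m+N$. This proves (11) in both cases.

With probability at least $3/4$, we now have $|\mathrm{opt}/(NB)-\tau(G)|\le3$. If a factor-$(\rho-\varepsilon)$ approximation returns $K$, then
$$\tau(G)\le\frac{|K|}{NB}+3\le(\rho-\varepsilon)(\tau(G)+3)+3.$$
The right-hand side is at most $(\rho-\varepsilon/2)\tau(G)$ once $\tau(G)\ge6(\rho+1)/\varepsilon$. Smaller values of $\tau(G)$ can be determined by exhaustive search. Under the UGC, the result of Khot and Regev therefore implies NP $\subseteq$ BPP. □

Part (ii) also holds if, as in [7], the distances $h$ and $H$ must both occur. Using new dimensions, add two points at distance $h$ with sizes in $\{w-1,w\}$. If $H$ is odd, also add a point consisting of $w+1$ further new dimensions. All distances stay in $[h,H]$, and by Lemma 2 the optimum changes by at most three.

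Lemma 5 is unnecessary for $h\le2$, since distinct points of equal size have distance at least two. It is also unnecessary for $\rho=2$, since graphs are linear. In these cases, P $\ne$ NP can replace NP $\not\subseteq$ BPP. A recent preprint [11] states that approximating Vertex Cover within any fixed factor below two is NP-hard, which removes the UGC for $H\in\{6,7\}$. For larger $H$, starting our reduction from the result of Dinur et al. gives the following.

**Corollary 6.** *In the setting of Theorem 1 with $H\ge8$, there is no factor-$(\rho-1-\varepsilon)$ approximation for any $\varepsilon>0$ unless* NP $\subseteq$ BPP.

The formula $w-1$ does not extend to $w=2$. To see this, we apply the incidence construction of Froese et al. [6] to a suitable graph.

**Proposition 7.** *For $H\in\{4,5\}$ and $h\le2$, binary Distinct Vectors has a factor-2 approximation, but no polynomial-time approximation scheme unless* P $=$ NP.

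*Proof.* The algorithm is that of Theorem 1(i) for $H=6$.

For the lower bound, let $G=(V,E)$ have maximum degree three. Use the dimensions $V\cup E\cup\{*\}$ and create the points $\{u,e\}$, $\{v,e\}$, and $\{*,e\}$ for every edge $e=\{u,v\}$. All distances are two or four. Every solution contains a vertex cover and all but at most one element of $E$. Conversely, a vertex cover together with $E\cup\{*\}$ is a solution. Hence $\mathrm{opt}$ differs from $\tau(G)+|E|$ by at most one. Since $|E|\le3\tau(G)$, an approximation scheme, combined with exhaustive search for small $\tau(G)$, would estimate $\tau(G)$ within every factor greater than one. □

### 2.2 Data over an Arbitrary Alphabet

Over a large alphabet, a single dimension can hold all identifiers. This raises the threshold, although it remains below $H$.

**Theorem 8.** *Let $H\ge3$ and $\rho:=2\lceil H/2\rceil-2$. On points over an arbitrary alphabet with pairwise distances at most $H$, Distinct Vectors*

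*i) has a deterministic factor-$\rho$ approximation, and*

*ii) has no factor-$(\rho-\varepsilon)$ approximation for any $\varepsilon>0$, assuming the UGC and* P $\ne$ NP.

*Proof.* (i) Rename symbols so that $S$ contains the all-zero point. The petal of a point now consists of its nonzero dimensions outside $C$, and a class consists of points that agree on $C$. The first phase of Lemma 3 applies unchanged and reduces all petals to size at most $w=\lfloor H/2\rfloor\le\rho$.

If $H$ is even, choose in addition a maximal family of points with pairwise disjoint petals of size $w$. If it has at most $w$ members, add their petals to $C$, after which no class is main. Otherwise, its members agree on $C$, because they already have distance $H$ outside $C$. Every petal of size $w$ is disjoint from one of theirs, so only one class is main.

Call the resulting set $C_0$. As before, either find an optimal solution by exhaustive search, or guess $K_0$ so that $C=C_0\cup K_0$ satisfies (4). If $H$ is even, there is still at most one main class, and we guess its silent point, if any. Form a hitting set instance from the following sets:

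- for each pair of points in a common class at distance at most $\rho$, the set of dimensions in which they differ;
- if $H$ is even, the petal of each active point of the main class.

These sets have size at most $\rho$, and $K^*\setminus C$ meets all of them. The union $R$ of a maximal subfamily of pairwise disjoint sets thus meets all of them and has size at most $\rho|K^*\setminus C|$. By (4), $|C\cup R|\le\rho\cdot\mathrm{opt}$.

It remains to consider two points of one class at distance greater than $\rho$. For odd $H$ there are none, since $\rho=2w$. For even $H$, their distance is at least $2w-1$. So their class is main, and they have no equal nonzero entry outside $C$. One of them is active, and any dimension of $R$ in its petal distinguishes the two.

(ii) Let $G$ be a $\rho$-uniform hypergraph, and note that $\rho$ is even. Split each edge $e$ into two halves. Create the indicator vectors of both halves, each extended by one further dimension holding the symbol $e$. All distances are at most $\rho+1\le H$. Every solution contains a vertex cover, and a vertex cover together with the further dimension is a solution. Hence $\tau(G)\le\mathrm{opt}\le\tau(G)+1$, and the claim follows as in Theorem 1(ii). □

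## 3 Outlook

For binary data, the optimal factor remains open only for $H\in\{4,5\}$ with $h\le2$, where Proposition 7 places it in $(1,2]$. Fixed alphabets with at least three symbols are a natural next case. There, one dimension can single out several points of a class, which weakens constraint (9). Finally, the guessing steps make the degree of our running time depend on $H$. It would be interesting to attain the same factors in $f(H)\cdot(nd)^{O(1)}$ time.
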